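\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\DeclareMathOperator{\conv}{conv}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\FFF}{\mathcal F}
\newcommand{\PPP}{\mathcal P}
\newcommand{\SSS}{\mathcal S^1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sharp lower bounds for the aerodynamic resistance of connected oscillating bodies on the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar body of fixed area moves through a rarefied medium and slowly oscillates, the angle of rotation being distributed with a given density. Lokutsievskiy and Plakhov found the convex body of least mean resistance. We study how much can be gained by admitting all connected bodies, and hence multiple elastic reflections. For every density, the ratio of the new infimum to the convex minimum lies strictly between $1/4$ and $1$, and the constant $1/4$ is sharp. For even unimodal densities of amplitude at most $\pi/3$, the ratio is at least $2^{-1/3}\big((4+\pi)/8\big)^{5/6}=0.7220\ldots$, and this constant is also sharp. Finally, for uniform oscillations the ratio tends to $(4+\pi)/8$ as the amplitude goes to zero.
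\end{abstract}

\section{Introduction}

{\bf 1.1.} \ In Newtonian aerodynamics a body moves through a medium of non-interacting particles, which are initially at rest and are reflected elastically from its boundary. Lokutsievskiy and Plakhov \cite{LP} considered a planar body that slowly oscillates during this motion. They minimized the time-averaged resistance among convex bodies of given area. A convex body reflects each particle once, so its resistance is an anisotropic perimeter, and the problem is an isoperimetric one.

The solution in \cite{LP} minimizes this perimeter among nonconvex curves as well. For a nonconvex body, however, the perimeter is no longer the resistance. A particle that falls into a hollow may be reflected several times and leave in a more favorable direction. The subject of this paper is how far the minimum of \cite{LP} can be lowered in this way.
\vspace{2mm}

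{\bf 1.2.} \ The answer is known for full uniform rotation. Plakhov \cite{ARMA} showed that in this case the infimum over connected bodies is $0.9878\ldots$ times the resistance of the disc; see also the discussion in \cite{KPP}. His method is to describe all scattering laws produced by hollows \cite{ARMA,rough} and then to solve a problem of mass transport. Plakhov and Tchemisova \cite{PT} used this method to optimize the hollows on the flat nose of a body making slow turns of fixed amplitude. For translational motion, Plakhov and Aleksenko \cite{PA} found the least resistance of nonconvex bodies of revolution with given length and width. Their hollows send the particles along the surface, and for long bodies this divides the resistance asymptotically by~4.

We use both the description of hollows and the idea of tangential exit. The new difficulty is that the law of oscillations and the shape of the body both vary. The gain on a boundary element depends on its inclination, and the optimal shape changes when hollows are allowed. Our main result, Theorem \ref{t:mono}, deals with this for the unimodal laws studied in \cite[Section~5]{LP}, provided that the amplitude is at most $\pi/3$. For such laws a single boundary element can still lose almost $75\%$ of its resistance. Nevertheless, the least resistance of a whole body drops by at most $27.79\ldots\%$, and this figure is exact.

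\section{Statement of the problem}

{\bf 2.1.} \ A {\it body} is a compact connected set $B\subset\R^2$ with piecewise smooth boundary and area $|B|>0$. As usual, it is understood that almost every incident particle leaves the body after finitely many regular reflections. Arbitrary convex compact sets of positive area are also admitted.

A {\it law of oscillations} is a nonnegative integrable function $f$ on $\SSS=\R/2\pi\mathbb Z$ with positive integral. Let $e_\psi=(\cos\psi,\sin\psi)$. In the frame of the body, the flow has velocity $-e_\psi$ during a share of time proportional to $f(\psi)\,d\psi$. Let $v^+(\psi,t)$ be the final velocity of the particle of this flow with impact parameter $t$. The mean resistance is
$$
\FFF(B)\eqdef\int_{\SSS}f(\psi)\int_{\R}\frac{1+\langle e_\psi,v^+(\psi,t)\rangle}{2}\,dt\,d\psi .
$$
If $B$ is convex and $\nu_B$ is its surface area measure, regarded as a measure on $\SSS$, then
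\begin{equation}\label{P}
\FFF(B)=\int_{\SSS}\PPP\,d\nu_B,\qquad \PPP(\theta)\eqdef\int_{\SSS}\cos_+^3(\psi-\theta)f(\psi)\,d\psi .
\end{equation}
Up to the sign of $\psi$, this is the functional of \cite{LP}. Put
$$
m(f)\eqdef\inf_{B}\frac{\FFF(B)}{\sqrt{|B|}},\qquad
m_c(f)\eqdef\inf_{B\ \rm convex}\frac{\FFF(B)}{\sqrt{|B|}},\qquad
\rho(f)\eqdef\frac{m(f)}{m_c(f)} .
$$
The ratio $\rho(f)$ does not depend on the normalization of $f$.

\begin{definition}
A law $f$ is called {\it unimodal of amplitude at most $k$} if it is even, non-increasing on $[0,\pi]$, and zero outside $[-k,k]$.
\end{definition}

{\bf 2.2.} \ Consider a boundary element with outward normal $e_\theta$. We label the direction $e_{\theta+\varphi}$, $|\varphi|\le\pi/2$, by the number $x=-\sin\varphi\in[-1,1]$. The flux measure $\cos\varphi\,d\varphi$ then becomes the Lebesgue measure. Put $s(x)=\sqrt{1-x^2}$ and $f_\theta(x)=f(\theta-\arcsin x)$. A particle that comes from the direction $x$ and leaves in the direction $z$ contributes
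\begin{equation}\label{cost}
c(x,z)\eqdef\frac{1+xz+s(x)s(z)}2=\frac{(x+z)^2+(s(x)+s(z))^2}{4}
\end{equation}
to the resistance.

\begin{definition}
Let $\Lambda$ be the set of measures on $[-1,1]^2$ that are invariant under $(x,z)\mapsto(z,x)$ and have the Lebesgue measure as both marginals. The {\it relaxed pressure} is
$$
\PPP_*(\theta)\eqdef\inf_{\eta\in\Lambda}\int f_\theta(x)\,c(x,z)\,d\eta(x,z).
$$
\end{definition}

Specular reflection corresponds to the measure supported on the line $z=-x$. For this measure the integral equals $\int f_\theta s^2dx=\PPP(\theta)$. Since $0\le c\le1$ and translations are continuous in $L^1$, the function $\PPP_*$ is continuous. If $f$ is even, so are $\PPP$ and $\PPP_*$.
\vspace{2mm}

{\bf 2.3.} \ The following notation is used throughout.
\vspace{2mm}

$\bullet$ \ $W[G]=\{\xi\in\R^2:\langle\xi,e_\theta\rangle\le G(\theta)\text{ for all }\theta\}$ is the Wulff shape of a function $G$.
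\vspace{2mm}

$\bullet$ \ $W=W[\PPP]$ is the optimal convex shape of \cite{LP}, and $W_*=W[\PPP_*]$.
\vspace{2mm}

$\bullet$ \ $\kappa=(4+\pi)/8=0.89269\ldots$ \ and \ $\sigma=(4\kappa)^{-1/3}=0.65425\ldots$
\vspace{2mm}

$\bullet$ \ $\gamma=\kappa\sqrt\sigma=4^{-1/6}\kappa^{5/6}=0.7220\ldots$
\vspace{2mm}

In Section \ref{s:general} we find $m(f)$ and prove that $1/4<\rho(f)<1$ for every law. In Section \ref{s:mono} we prove that $\rho(f)\ge\gamma$ for unimodal laws of amplitude at most $\pi/3$. In Section \ref{s:appl} we show that $1/4$ and $\gamma$ cannot be increased, and we treat small uniform oscillations.

\section{Solution of the problem for arbitrary laws}\label{s:general}

We rely on two known results. The first is Wulff's theorem; see \cite{S} and \cite[Sections 3 and 4]{LP}.

\begin{thmA}
Let $G\ge0$ be continuous on $\SSS$ and positive on an arc longer than $\pi$. Then $|W[G]|>0$, and every convex body $C$ satisfies
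$$
\int G\,d\nu_C\ge2\sqrt{|C|\,|W[G]|},
$$
with equality for $C=W[G]$. The support function of $W[G]$ equals $G$ on the support of $\nu_{W[G]}$.
\end{thmA}

The second is Plakhov's theorem on hollows; see \cite{ARMA} and \cite[Lemma 2 and Section 2.4]{rough}.

\begin{thmB}
Let $C$ be a convex polygon, and let a measure $\eta_i\in\Lambda$ be assigned to its $i$-th side. There are connected bodies $B_j\subset C$, obtained by making hollows in the sides, with the following properties. First, $|B_j|\to|C|$. Second, for each $i$ the distribution of $(x,z)$ for the particles incident on the $i$-th side, taken with respect to the flux measure per unit length, converges weakly to $\eta_i$.
\end{thmB}

For $0<|x|<1$, and also for $x=0$, we have
$$
c(x,z)\ge\frac{1-|x|}2=\frac{s^2(x)}{2(1+|x|)}>\frac{s^2(x)}4 .
$$
Hence
\begin{equation}\label{quarter}
\PPP/4\le\PPP_*\le\PPP,\qquad\text{and}\qquad \PPP_*>\PPP/4\ \text{ wherever }\PPP>0 .
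\end{equation}
The essential support of $f$ contains two distinct non-antipodal points, so $\PPP>0$ on an arc longer than $\pi$. Thus Theorem A applies to both $\PPP$ and $\PPP_*$. In particular, $m_c(f)=2\sqrt{|W|}$.

The next statement is a direct combination of Theorems A and B, along the lines of \cite{ARMA}.

\begin{theorem}\label{t:formula}
For every law $f$ one has $m(f)=2\sqrt{|W_*|}$, and therefore $\rho(f)=\sqrt{|W_*|/|W|}$.
\end{theorem}

\begin{proof}
Let $B$ be a body and $C=\conv B$. The components of $\partial C\setminus B$ are open segments with endpoints in $B$; we call them openings. A particle that enters $C$ through an opening $I$ also leaves through $I$. Otherwise its trajectory would contain an arc in $C\setminus B$ separating the endpoints of $I$ in $C$, which is impossible because $B$ is connected.

The billiard is reversible and preserves the flux measure. Hence the distribution of $(x,z)$ on $I$, divided by the length of $I$, belongs to $\Lambda$. At almost every point of $\partial C\cap B$ the reflection is specular. A particle that has left $C$ never returns. It follows that
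$$
\FFF(B)\ge\int\PPP_*\,d\nu_C\ge2\sqrt{|C|\,|W_*|}\ge2\sqrt{|B|\,|W_*|}.
$$

Conversely, take a convex polygon $C$ and apply Theorem B with an almost optimal measure on each side. All the distributions involved have the Lebesgue measure as their first marginal. Approximating $f_\theta$ in $L^1$ by continuous functions, we see that the integrals of $f_\theta(x)c(x,z)$ converge. Thus $m(f)\le|C|^{-1/2}\int\PPP_*\,d\nu_C$. Now let $C$ tend to $W_*$. Then $\nu_C\to\nu_{W_*}$ weakly, and the right hand side tends to $2\sqrt{|W_*|}$.
\end{proof}

\begin{theorem}\label{t:general}
For every law $f$ one has $1/4<\rho(f)<1$. In particular, a convex body is never optimal among connected bodies.
\end{theorem}

\begin{proof}
By \eqref{quarter},
$$
m(f)\sqrt{|W_*|}=\int\PPP_*\,d\nu_{W_*}>\frac14\int\PPP\,d\nu_{W_*}\ge\frac14\,m_c(f)\sqrt{|W_*|}.
$$
For the upper bound it suffices to show that $\int\PPP_*\,d\nu_W<\int\PPP\,d\nu_W$. The latter integral is positive, so this follows from two statements.
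\vspace{2mm}

(a) The measure $\nu_W$ is absolutely continuous.

(b) For almost every $\theta$, the equality $\PPP_*(\theta)=\PPP(\theta)$ implies $\PPP(\theta)=0$.
\vspace{2mm}

(a) Let $h$ be the support function of $W$, so that $\nu_W=h+h''$ and $h\le\PPP$. If $\theta$ lies in the support of $\nu_W$, then $h(\theta)=\PPP(\theta)$. Hence for small $\delta>0$,
\begin{align*}
\int_{|t|\le\delta}\sin(\delta-|t|)\,d\nu_W(\theta+t)&=h(\theta+\delta)+h(\theta-\delta)-2h(\theta)\cos\delta\\
&\le\PPP(\theta+\delta)+\PPP(\theta-\delta)-2\PPP(\theta)\cos\delta .
\end{align*}
Since $\PPP\in C^2$ by \eqref{P}, the last expression is $O(\delta^2)$ uniformly in $\theta$. Therefore $\nu_W([\theta-\delta/2,\theta+\delta/2])=O(\delta)$, which proves (a).
\vspace{2mm}

(b) Let $\theta\pm\pi/2$ be Lebesgue points of $f$. Then the function
$$
\Phi(\beta)=f_\theta(\cos\beta)+f_\theta(-\cos\beta),\qquad0<\beta<\pi/2,
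$$
has a finite approximate limit $\Phi_0$ at $0$. Suppose that the specular measure is optimal.

Let $x_1=\cos\beta_1$ and $x_2=\cos\beta_2$ run over two disjoint subintervals of $(0,1)$. With weight $dx_1dx_2$, replace the unordered pairs $\{x_1,-x_1\}$, $\{x_2,-x_2\}$ by $\{x_1,-x_2\}$, $\{x_2,-x_1\}$. The resulting measure lies in $\Lambda$, so its cost is not smaller. As the intervals are arbitrary, for almost all $\beta_1<\beta_2$ we obtain
$$
(\Phi(\beta_1)+\Phi(\beta_2))\sin^2\frac{\beta_1+\beta_2}2\ge\Phi(\beta_1)\sin^2\beta_1+\Phi(\beta_2)\sin^2\beta_2 .
$$
Using $\sin^2u-\sin^2v=\sin(u-v)\sin(u+v)$, we rewrite this as
$$
\Phi(\beta_1)\sin\frac{3\beta_1+\beta_2}2\ge\Phi(\beta_2)\sin\frac{\beta_1+3\beta_2}2 .
$$
The approximate limit $\beta_1\to0$ gives $\Phi_0\sin(\beta/2)\ge\Phi(\beta)\sin(3\beta/2)$ for almost all $\beta$. The approximate limit $\beta\to0$ then gives $\Phi_0\ge3\Phi_0$. Thus $\Phi_0=0$, so $\Phi=0$ almost everywhere and $\PPP(\theta)=0$.
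\end{proof}

\section{The case of unimodal laws}\label{s:mono}

\begin{theorem}\label{t:mono}
Let $f$ be unimodal of amplitude at most $\pi/3$. Then $W_*$ contains a translate of the set $\{(\kappa\sigma\xi_1,\kappa\xi_2):(\xi_1,\xi_2)\in W\}$. Consequently $\rho(f)\ge\gamma$; that is, every connected body satisfies
$$
\FFF(B)\ \ge\ 2^{-1/3}\Big(\frac{4+\pi}8\Big)^{5/6}\,m_c(f)\,\sqrt{|B|}.
$$
\end{theorem}

\begin{remark}
The value $\pi/3$ is the largest amplitude up to which all unimodal laws satisfy both smallness conditions C1 and C2 of \cite{LP}. Under these conditions $W$ has a corner at the front and a corner at the back.
\end{remark}

We first prove two estimates for the transport problem. For an interval $J\subset[-1,1]$ denote $\hat J=J\times[-1,1]$ and
$$
T(J)\eqdef\inf_{\eta\in\Lambda}\int_{\hat J}c\,d\eta .
$$
If $J$ is divided into two intervals $J_1$ and $J_2$, then $T(J)\ge T(J_1)+T(J_2)$. We also write $q(w)=s(1-w)=\sqrt{w(2-w)}$.

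\begin{lemma}\label{l:exit}
If $J$ has length $M$ and $\eta\in\Lambda$, then $\displaystyle\int_{\hat J}s(z)\,d\eta\ge\frac\pi4M\sqrt{M/2}$.
\end{lemma}

\begin{proof}
The $z$-marginal of $\eta|_{\hat J}$ has mass $M\le2$ and density at most 1. Hence the integral is at least
$$
2\int_0^{M/2}q(w)\,dw\ge M\sqrt{M/2}\int_0^1\sqrt{u(2-u)}\,du=\frac\pi4M\sqrt{M/2}.\qedhere
$$
\end{proof}

\begin{lemma}\label{l:kappa}
Let $J=[1-M,1]$ with $0<M\le1$, so that $\int_Js^2dx=M^2-M^3/3$. Then
$$
\kappa\int_Js^2\,dx\ \le\ T(J)\ \le\ \kappa M^2+\frac{M^3}{12}.
$$
\end{lemma}

\begin{proof}
For the upper bound, pair $x=1-w$ with $z=-1+M-w$ for $0\le w\le M$, and use specular reflection outside $J\cup(-J)$. By \eqref{cost} and the inequality $q(w)\le\sqrt{2w}$,
$$
T(J)\le\int_0^M\Big(\frac{(M-2w)^2}4+\frac{(\sqrt w+\sqrt{M-w})^2}2\Big)dw=\frac{M^3}{12}+\kappa M^2 .
$$

For the lower bound, fix $\eta\in\Lambda$ and put $x_0=1-M$, $s_0=s(x_0)$. Define $r(z)=s(z)$ for $z\in-J$ and $r(z)=s_0$ otherwise. We compare $c$ with the auxiliary cost
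$$
\tilde c(x,z)=\frac{(s(x)+r(z))^2}{4}.
$$
If $z\notin J$, then $r(z)\le s(z)$, and so $\tilde c\le c$. Let now $x,z\in J$, and write $s=s(x)$, $t=s(z)$. Then
$$
\tilde c(x,z)+\tilde c(z,x)-2c(x,z)=\frac{(s_0-s)^2+(s_0-t)^2}4-(s_0-s)(s_0-t)-(x_0^2+xz).
$$
Here $x_0^2+xz\ge x_0(x+z)$. Moreover, $0\le s_0-s\le1-s$ and $x\ge1-s\ge(1-s)^2$, and similarly for $t$ and $z$. Since $1-4x_0\le(1-x_0)^3=M^3$, the right hand side is at most
$$
\frac{M^3}4\big((1-s)^2+(1-t)^2\big).
$$
Integrating over $J\times J$ and using the symmetry of $\eta$, we obtain
\begin{equation}\label{loss}
\int_{\hat J}(\tilde c-c)\,d\eta\le\frac{M^3}4\int_0^1(1-s(x))^2dx=\Big(\frac5{12}-\frac\pi8\Big)M^3 .
\end{equation}

The measure space $(\hat J,\eta)$ has total mass $M$, and the increasing rearrangement of $s(x)$ on it is $q(w)$, $0\le w\le M$. The inequality $r(z)<q(w)$ forces $z<-1+w$, so it holds on a set of measure at most $w$. Thus the increasing rearrangement of $r(z)$ is at least $q$. The integral of a product is smallest when the factors are oppositely ordered, and therefore
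$$
\int_{\hat J}\tilde c\,d\eta\ge\frac12\Big(M^2-\frac{M^3}3\Big)+\frac12\int_0^Mq(w)q(M-w)\,dw .
$$
With $R=2-M/2\ge3/2$ we have
\begin{align*}
q(w)q(M-w)&=\sqrt{w(M-w)}\,\sqrt{R^2-(w-M/2)^2}\\
&\ge\sqrt{w(M-w)}\,\Big(R-\frac23(w-M/2)^2\Big).
\end{align*}
The integral of the last expression over $[0,M]$ is $\frac\pi8M^2(2-M/2-M^2/24)$. Using $M\le1$, we get
\begin{equation}\label{gain}
\int_{\hat J}\tilde c\,d\eta\ge\kappa\Big(M^2-\frac{M^3}3\Big)+\frac{\pi}{128}M^3 .
\end{equation}
Since $\pi/128>0.0245$ and $5/12-\pi/8<0.0240$, the claim follows from \eqref{loss} and \eqref{gain}.
\end{proof}

Now consider the uniform law $f=\chi_{[-a,a]}$ with $0<a\le\pi/3$, and put $A=\sin a$. For $\theta\in[0,\pi]$, let $\alpha=\pi/2-\theta$ be the inclination of the boundary element, and let $y=\cos\theta=\sin\alpha$. We regard the pressures as functions of $y\in[-1,1]$ and write $\PPP(\theta)=p(y)$, $\PPP_*(\theta)=p_*(y)$.

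The direction $e_\psi$ has the label $\cos(\alpha+\psi)$. Hence $f_\theta$ is the indicator function of the interval
$$
J=\big[\cos\big((\alpha+a)_+\big),\ \cos\big((\alpha-a)_+\big)\big].
$$
With $S(b)\eqdef\int_0^b\sin^3\beta\,d\beta$, this gives
$$
p_*(y)=T(J),\qquad p(y)=\int_Js^2dx=S((\alpha+a)_+)-S((\alpha-a)_+).
$$
For $y\ge0$ the last formula can be written as
\begin{equation}\label{poly}
p(y)=2A^3y+2A\Big(1-\frac43A^2\Big)y^3+S((a-\alpha)_+).
\end{equation}

The quotient $p_*(y)/p(y)$ is close to $1/4$ when $a\ll y\ll1$, so a comparison at equal inclinations cannot prove Theorem \ref{t:mono}. Instead we compare $p_*(y)$ with $p(\sigma y)$. It is essential that $\sigma$ does not depend on $a$.

\begin{lemma}\label{l:key}
For all $0<a\le\pi/3$ and $-1\le y\le1$,
\begin{equation}\label{key}
p_*(y)\ \ge\ \kappa\,p(\sigma y)+\kappa(1-\sigma)A^3y .
\end{equation}
\end{lemma}

\begin{proof}
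Put $\alpha'=\arcsin(\sigma y)$. We consider three regions of the $(a,\alpha)$-plane.
\vspace{2mm}

(i) $\alpha\le a$ and $\alpha+a\le\pi/2$. By Lemma \ref{l:kappa}, $p_*(y)\ge\kappa p(y)$; both sides vanish if $\alpha\le-a$. In this region
$$
p'(y)=\frac{\sin_+^3(\alpha+a)}{\cos\alpha}.
$$
For $\alpha\ge0$ this is at least $A^3$. For $\alpha\le0$ it is at most $A^3$, because then $\sin(\alpha+a)\le A\cos\alpha$. In both cases, integration from $\sigma y$ to $y$ gives $p(y)-p(\sigma y)\ge(1-\sigma)A^3y$, and \eqref{key} follows.
\vspace{2mm}

(ii) $\alpha\le a$ and $\alpha+a>\pi/2$. Here $J=[-\ell,1]$, where $\ell=-\cos(\alpha+a)\in(0,1/2]$. For $x\in[-\ell,0]$ we have $2c(x,z)\ge1-|x|+\frac{\sqrt3}2s(z)$. By Lemma \ref{l:exit} and the inequality $\sqrt{\ell/2}\ge\ell$,
$$
T([-\ell,0])\ge\frac\ell2-\frac{\ell^2}4+\frac{\sqrt3\,\pi}{16}\ell^2\ge\frac\ell2 .
$$
Lemma \ref{l:kappa} gives $T([0,1])\ge2\kappa/3$. Since $1/(2\kappa)>0.56$, it remains to check that
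\begin{equation}\label{D}
D\eqdef S(a+\alpha')-\frac23+(1-\sigma)A^3y\ \le\ 0.56\,\ell .
\end{equation}

Let us increase $a$ up to $\pi/3$ while keeping $a+\alpha$, and hence $\ell$, fixed. The point $(a,\alpha)$ stays in the region, and the derivative of $D$ is
$$
\sin^3(a+\alpha')\Big(1-\frac{\sigma\cos\alpha}{\cos\alpha'}\Big)+(1-\sigma)\big(3A^2y\cos a-A^3\cos\alpha\big).
$$
We have $a\le a+\alpha'\le\pi-a$ and $\cos\alpha\le\cos\alpha'$. Thus the first term is at least $(1-\sigma)A^3$, and the derivative is nonnegative. So it is enough to prove \eqref{D} for $a=\pi/3$ and $1/2\le y\le\sqrt3/2$.

Put $u=\arcsin(\sigma y)-\pi/6$. This is a convex function of $y$, which increases from $-0.190\ldots$ to $0.0787\ldots$ We have
$$
D=\int_0^u\cos^3t\,dt+(1-\sigma)\frac{3\sqrt3}8\,y\ \le\ \max\{u,\,0.9u\}+0.225\,y .
$$
The right hand side is convex in $y$. It is less than $-0.05$ at $y=1/2$ and less than $0.275$ at $y=\sqrt3/2$. On the other hand, $3\cos\alpha+4y\le5$, and so
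$$
0.56\,\ell=0.28\,(\sqrt3\,y-\cos\alpha)\ge0.28\Big(\sqrt3\,y-\frac{5-4y}3\Big).
$$
This linear function exceeds $-0.04$ at $y=1/2$ and exceeds $0.276$ at $y=\sqrt3/2$. This proves \eqref{D}.
\vspace{2mm}

(iii) $\alpha\ge a$, that is, $y\ge A$. The length of $J$ is $2Ay$, and
$$
\int_Js\,dx=\int_{\alpha-a}^{\alpha+a}\sin^2\beta\,d\beta=2Ay\Big(y\cos a+\frac dy\Big),\qquad d\eqdef\frac{a-A\cos a}{2A}.
$$
By \eqref{cost}, the Cauchy--Schwarz inequality and Lemma \ref{l:exit},
\begin{equation}\label{Z}
p_*(y)\ge\frac{Ay}2\,Z^2(y),\qquad Z(y)\eqdef y\cos a+\frac dy+\frac\pi4\sqrt{Ay}.
\end{equation}
In view of \eqref{poly} and the identity $\kappa\sigma^3=1/4$, it suffices to prove that
\begin{equation}\label{H}
H(y)\eqdef Z^2(y)-\Big(1-\frac43A^2\Big)y^2\ \ge\ 2\kappa(1+\sigma)A^2+\frac{2\kappa\,S((a-\alpha')_+)}{Ay}.
\end{equation}

We first estimate the right hand side. The power series of $\arcsin$ shows that $(\arcsin A-\arcsin\sigma A)/A$ increases with $A$. At $A=\sqrt3/2$ we have $\sigma A>1/2$, so this quotient is less than $(\pi/6)/(\sqrt3/2)<0.605$. Hence $a-\alpha'\le0.605A$. Since $S(b)\le b^4/4$ and $y\ge A$, the right hand side of \eqref{H} is at most
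$$
(2.954+0.060)A^2=3.014A^2 .
$$

Next we show that $H$ increases for $y\ge A$. The quantity
$$
\frac d{A^2}=\int_0^1\frac{u^2\,du}{\sqrt{1-A^2u^2}}
$$
increases with $A$ and equals $0.472\ldots$ at $a=\pi/3$. Thus $d\le A^2/2$. We have
$$
H(y)=\frac{A^2y^2}3+2d\cos a+\Big[\frac{d^2}{y^2}+\frac{\pi^2}{16}Ay\Big]+\frac\pi2\sqrt A\,\Big[y^{3/2}\cos a+\frac d{\sqrt y}\Big].
$$
For $y\ge A$ the derivatives of the two brackets are at least $(\pi^2/16-1/2)A$ and $\sqrt y/2$, respectively, and both are positive.

It remains to estimate $H(A)$. We have $Z(A)=A(E+\pi/4)$, where $AE$ is the mean value of $s$ on $[1-2A^2,1]$; that is,
$$
E=\cos a+\frac d{A^2}=2\int_0^1\sqrt{u(1-A^2u)}\,du .
$$
This is a concave function of $A^2$. It equals $4/3$ at $A^2=0$ and $0.972\ldots>4/3-3/8$ at $A^2=3/4$. Hence $E\ge4/3-A^2/2$, and
$$
\frac{H(A)}{A^2}\ge\Big(2.118-\frac{A^2}2\Big)^2-1+\frac43A^2 .
$$
The last expression decreases in $A^2\in[0,3/4]$, and at $A^2=3/4$ it equals $1.743^2>3.03$. This proves \eqref{H}.
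\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mono}]
Almost everywhere we have $f=\int\chi_{[-a,a]}\,d\tau(a)$ for some measure $\tau$ on $(0,\pi/3]$ with $\int a\,d\tau<\infty$. The pressure $\PPP$ is linear in $f$. The relaxed pressure is an infimum of linear functionals, so it is at least the $\tau$-integral of the relaxed pressures of the uniform laws. Let $p$ and $p_*$ now denote the two pressures of $f$. Integrating \eqref{key}, we get
$$
p_*(y)\ge\kappa p(\sigma y)+\lambda y,\qquad\lambda=\kappa(1-\sigma)\int\sin^3a\,d\tau(a).
$$
Let $(\xi_1,\xi_2)\in W$. For every $y\in[-1,1]$,
\begin{align*}
(\lambda+\kappa\sigma\xi_1)y+\kappa|\xi_2|\sqrt{1-y^2}
&\le\lambda y+\kappa\Big(\xi_1\sigma y+|\xi_2|\sqrt{1-\sigma^2y^2}\Big)\\
&\le\lambda y+\kappa p(\sigma y)\ \le\ p_*(y).
\end{align*}
Thus $(\lambda+\kappa\sigma\xi_1,\kappa\xi_2)\in W_*$. It follows that $|W_*|\ge\kappa^2\sigma|W|$, and Theorem \ref{t:formula} gives $\rho(f)\ge\kappa\sqrt\sigma=\gamma$.
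\end{proof}

\section{Application to particular laws of oscillations}\label{s:appl}

{\bf 5.1.} \ Both lower bounds are approached when the body keeps its course almost all the time and only rarely turns by a small angle.

\begin{theorem}\label{t:sharp}
Fix $0<k\le\pi/3$.

(a) The infimum of $\rho(f)$ over even laws vanishing outside $[-k,k]$ equals $1/4$.

(b) The infimum of $\rho(f)$ over unimodal laws of amplitude at most $k$ equals $\gamma$.
\end{theorem}

We need two lemmas. The first says that narrow beams can be sent along the boundary at no cost to the rest of the flow. The dependence of the pressures on the law is shown in square brackets.

\begin{lemma}\label{l:beams}
Let $g$ be a bounded law or zero. Let $\psi_1,\dots,\psi_n\in\SSS$ be distinct, and let $w_i>0$. Put
\begin{align*}
f_\varepsilon&=g+\sum_i\frac{w_i}{2\varepsilon}\,\chi_{[\psi_i-\varepsilon,\psi_i+\varepsilon]},\\
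G(\theta)&=\PPP[g](\theta)+\sum_iw_i\cos_+^3(\theta-\psi_i),\\
G_*(\theta)&=\PPP_*[g](\theta)+\sum_iw_i\cos_+(\theta-\psi_i)\,\frac{1-|\sin(\theta-\psi_i)|}2 .
\end{align*}
If $G>0$ on an arc longer than $\pi$, then $\limsup_{\varepsilon\to0}\rho(f_\varepsilon)\le\sqrt{|W[G_*]|/|W[G]|}$.
\end{lemma}

\begin{proof}
Fix $\theta$. The contribution of the beams with $\cos(\theta-\psi_i)\le0$ tends to zero. Each of the other beams occupies an interval $E_i$ of labels, which shrinks to a point $x_i\in(-1,1)$, and its weighted flux tends to $w_is(x_i)$. Choose intervals $E_i'$ with $|E_i'|=|E_i|$ that shrink to an endpoint of $[-1,1]$ farthest from $x_i$. For small $\varepsilon$ all these intervals can be taken disjoint. On $E_i\times E_i'$ the cost tends to $(1-|x_i|)/2$.

Take $\eta\in\Lambda$ almost optimal for $g$. Remove the mass for which $x$ or $z$ lies in one of the intervals $E_i$, $E_i'$. Add a symmetric coupling of the Lebesgue measures on $E_i$ and $E_i'$ for each $i$. Then restore the marginals outside these intervals by adding mass on the diagonal. The new measure lies in $\Lambda$ and differs from $\eta$ by $O(\varepsilon)$ in variation. Since $g$ is bounded, we get $\limsup\PPP_*[f_\varepsilon](\theta)\le G_*(\theta)$.

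The functions $\PPP_*[f_\varepsilon]$ are uniformly bounded, and $G_*\ge G/4$. For $C=W[G_*]$, Theorems A and \ref{t:formula} and Fatou's lemma give
$$
\limsup m(f_\varepsilon)\le|C|^{-1/2}\limsup\int\PPP_*[f_\varepsilon]\,d\nu_C\le2\sqrt{|W[G_*]|}.
$$
Finally, $\PPP[f_\varepsilon]\to G$ uniformly. So every compact subset of the interior of $W[G]$ lies in $W[\PPP[f_\varepsilon]]$ for small $\varepsilon$, and $\liminf m_c(f_\varepsilon)\ge2\sqrt{|W[G]|}$.
\end{proof}

\begin{lemma}\label{l:scales}
Let $G_0,G_1\ge0$ be continuous functions of $y=\cos\theta$. Suppose that $G_0=0$ for $y\le0$ and $G_0>0$ for $y>0$. Suppose also that $G_0(y)/y^3\to A_0>0$ as $y\to0^+$, and that $G_1=A_1>0$ at $y=0$. Then
$$
|W[G_0+tG_1]|=(C_0+o(1))\,A_0^{1/3}(tA_1)^{5/3}\qquad\text{as }t\to0^+,
$$
where $C_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Substitute $\xi_1=t^{2/3}X$, $\xi_2=tY$, $y=t^{1/3}u$. The Wulff shape becomes the set $K_t$ given by
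\begin{equation}\label{Kt}
Xu+|Y|\sqrt{1-y^2}\le G_0(y)/t+G_1(y)\qquad\text{for all }|u|\le t^{-1/3}.
\end{equation}
Taking $u=0,\pm1$, we see that the sets $K_t$ are uniformly bounded for small $t$. Let
$$
K=\{(X,Y):Xu+|Y|\le A_0u_+^3+A_1\ \text{ for all }u\in\R\}.
$$
This is a compact convex set with nonempty interior, and rescaling shows that $|K|=C_0A_0^{1/3}A_1^{5/3}$.

A point outside $K$ lies outside $K_t$ for small $t$. Let $(X,Y)$ be an interior point of $K$, so that $X>0$, and let $U$ be large. For $u\le-U$ the left hand side of \eqref{Kt} is negative. For $u\ge U$ the inequality holds because $G_0(y)/t\ge\mathrm{const}\cdot u^3$. For $|u|\le U$ it holds for small $t$ by uniform convergence. Thus $(X,Y)\in K_t$ for small $t$, and $|K_t|\to|K|$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
The lower bounds are Theorems \ref{t:general} and \ref{t:mono}. For the upper bounds, fix $0<a<k$ and apply Lemma \ref{l:beams} with a beam of weight 1 at $\psi=0$ and an additional term proportional to $t$. The beam contributes $y_+^3$ to $G$ and $y_+(1-\sqrt{1-y^2})/2$ to $G_*$. The corresponding values of $A_0$ are $1$ and $1/4$. Letting first $\varepsilon\to0$ and then $t\to0$, we see from Lemma \ref{l:scales} that the infimum is at most
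$$
4^{-1/6}\,Q^{5/6},
$$
where $Q$ is the ratio of the contributions of the additional term to $G_*$ and to $G$ at $y=0$.

(a) Take $g=0$ and add two beams of weight $t$ at $\psi=\pm a$. Then
$$
Q=\frac{\sin a\,(1-\cos a)}{2\sin^3a}=\frac1{2(1+\cos a)}\to\frac14\qquad\text{as }a\to0 .
$$

(b) Take $g=t\chi_{[-a,a]}$. The laws $f_\varepsilon$ are unimodal, and $Q=T(J)/\int_Js^2dx$ with $J=[\cos a,1]$. By Lemma \ref{l:kappa}, $Q\to\kappa$ as $a\to0$.
\end{proof}

{\bf 5.2.} \ We finish with uniform oscillations, for which the optimal convex shapes are constructed in \cite{LP}.

\begin{theorem}\label{t:unif}
For all sufficiently small $a>0$,
$$
\frac{4+\pi}8\ \le\ \rho(\chi_{[-a,a]})\ \le\ \frac{4+\pi}8+O(a^2).
$$
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{l:key} and assume that $a\le\pi/4$. By Lemma \ref{l:kappa},
\begin{equation}\label{both}
\kappa p(y)\le p_*(y)\le(\kappa+O(a^2))\,p(y)\qquad\text{for }y\le A .
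\end{equation}
Let $h(y)$ be the support function of $W$. The function
$$
\frac{h(y)}y=\max_{\xi\in W}\Big(\xi_1+|\xi_2|\frac{\sqrt{1-y^2}}y\Big)
$$
is non-increasing for $y>0$. Therefore
\begin{equation}\label{slope}
h(y)/y\le p(y_0)/y_0\qquad\text{for }0<y_0\le y .
\end{equation}

By \eqref{poly}, $p(y)/y$ strictly increases for $y\ge A$. Taking $y_0=A$ in \eqref{slope}, we get $h(y)<p(y)$ for $y>A$. So $\nu_W$ is concentrated on the set $y\le A$. Integrating \eqref{both} against $\nu_W$ gives the upper bound.

For the lower bound it suffices to show that $p_*\ge\kappa h$, since then $W_*\supset\kappa W$. For $y\le A$ this follows from \eqref{both}. Let $y\ge A$. The function $H$ in \eqref{H} increases, hence so does $Z^2$, and \eqref{Z} yields
$$
\frac{p_*(y)}y\ge\frac A2Z^2(A)=\Big(\frac12\Big(\frac43+\frac\pi4\Big)^2+o(1)\Big)a^3\qquad\text{as }a\to0 .
$$
On the other hand, \eqref{slope} with $y_0=\sin(a/3)$ gives
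$$
\frac{\kappa h(y)}y\le\frac{\kappa S(4a/3)}{\sin(a/3)}=\Big(\frac{64\kappa}{27}+o(1)\Big)a^3 .
$$
The first coefficient exceeds $2.24$ and the second is less than $2.12$. This completes the proof.
\end{proof}

\section{Conclusion}

Among connected planar bodies of given area, the least mean resistance is approached by making small hollows in the Wulff shape of the relaxed pressure. The result is always better than the convex minimum of \cite{LP}, and we have determined the largest possible improvement in two classes of laws. Over all laws, the infimum of the ratio $\rho$ is $1/4$. Over unimodal laws of amplitude at most $\pi/3$, it is $4^{-1/6}\kappa^{5/6}$. Here $\kappa=(4+\pi)/8$ is the limiting ratio for small uniform oscillations.

The second constant is a weighted geometric mean of two gains. Hollows multiply the resistance of a slender body to a narrow beam by $1/4$, and its resistance to a uniform fan of grazing directions by $\kappa$. The area constraint gives these factors the weights $1/6$ and $5/6$. Theorem \ref{t:mono} shows that no combination of intermediate scales does better.

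For unimodal laws of amplitude greater than $\pi/3$ we have proved only the bounds of Theorem \ref{t:general}. We do not know whether $\rho\ge\gamma$ holds for them. Nor do we know whether full uniform rotation, with $\rho=0.9878\ldots$, is the law for which hollows help least.

\end{document}
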